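\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Kalman-Bucy filtering with polyhedral uncertainty in observation and finite reflection groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We study filtering under the worst-case mean square error when the observation drift is perturbed by an unknown adapted process with values in a centrally symmetric, full-dimensional polytope. For time-invariant linear models in any dimension, with nondegenerate noises and an invertible observation matrix, we determine exactly when the Kalman-Bucy filter is minimax among all estimators as the horizon tends to infinity. This happens if and only if the signal is a Brownian motion with deterministic drift and the polytope is the convex hull of one orbit of a finite reflection group which preserves the model and the loss. In that case we obtain the limiting minimax risk and an asymptotically least favourable drift in closed form. We then consider uniformly elliptic diffusions observed through a regular diffeomorphism with the same symmetry, which is automatic in dimension one. A high-gain filter that ignores the uncertainty is shown to be asymptotically minimax, with an explicit constant, when the noise and the uncertainty tend to zero at any relative rate.

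\section{Introduction}

Let $w(\cdot)$ and $v(\cdot)$ be independent $n$-dimensional Brownian motions on $(\Omega,\cF,\PP)$ with covariance matrices $Q$ and $R$, and let $\{\cF_t\}$ be their filtration. Consider a signal $(x_t)$ and an observation $(m_t)$ given by
\begin{equation}\label{MO}
\left\{\begin{array}{rll}
dx_t&=(Fx_t+f_t)dt+dw_t,& x(0)=x_0,\\
dm_t&=(Gx_t+g_t)dt+dv_t,& m(0)=0.
\end{array}\right.
\end{equation}
Kalman and Bucy \cite{KB} showed in 1961 that the best mean square estimator $\bar x_t$ of $x_t$ is computed by a linear recursion.

In 2002, Chen and Epstein \cite{CE} modelled ambiguity by allowing a Brownian motion to carry any adapted drift with values in a given convex set $D$. Ji, Kong and Sun \cite{JKS} placed this ambiguity in the observation, with $D$ a box. Under a prior $\PP^\theta$ the observation becomes
\begin{equation}\label{GO}
dm_t=(Gx_t+g_t+\theta_t)dt+dv^\theta_t,\qquad \theta_t\in D,
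\end{equation}
and the robust problem is
\begin{equation}\label{RP}
\inf_\zeta\sup_\theta E^\theta\|x_T-\zeta\|^2 .
\end{equation}
The drift $\theta$ may depend on the signal. It therefore cannot be subtracted from the data, and the conditional law of the signal need not be Gaussian.

A least favourable prior is shown to exist in \cite{JKS}. The same is done for uncertainty in the signal in \cite{JKS2}, and for both equations by Ji, Kong, Sun and Zhang \cite{JKSZ}, whose Remark 3.9 leaves the computation of this prior open. Zhang and Xiong \cite{ZX} characterized the robust filter of a scalar nonlinear model by a forward-backward system, and Allan and Cohen \cite{AC} treated uncertain parameters by optimal control. Computable solutions are known for relative entropy and Wasserstein neighbourhoods (Levy and Nikoukhah \cite{LN}, Shafieezadeh-Abadeh et al.\ \cite{SA}), where the least favourable law stays Gaussian. For a deterministic nuisance in a convex set, Donoho \cite{Do} showed that affine estimators of a linear functional are minimax up to the factor $1.25$. These results do not decide whether the Kalman-Bucy filter has to be changed in problem \eqref{RP}.

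We answer this question in the long run when $Q$, $R$, $G$ are invertible and $D$ is a centrally symmetric polytope with nonempty interior. The worst-case risk of $\bar x_T$ exceeds the value of \eqref{RP} by $o(1)$, as $T\to\infty$, if and only if
\begin{quote}
$F=0$, and $D$ is the convex hull of one orbit of a finite reflection group which preserves the matrices $R$, $GQG\tp$ and $GG\tp$.
\end{quote}
Otherwise the excess stays bounded away from zero (Theorem \ref{main}). The criterion depends on the shape of $D$ and not on its size. When it holds, an asymptotically least favourable drift is $-G\xi$, where $\xi$ is the vertex of $G^{-1}D$ nearest to the current filtering error in the metric of the nominal error covariance. The limiting risk is the second moment of a normalized pointwise maximum of Gaussian densities (Theorem \ref{solution}).

This solution also governs nonlinear models with small observation noise. Without ambiguity, Picard \cite{Pi1,Pi2} proved the asymptotic optimality of finite-dimensional high-gain filters. Under ellipticity and regularity assumptions and the pointwise version of the above symmetry, we show that such a filter is asymptotically minimax and we compute its risk (Theorem \ref{small}). There is no condition like $F=0$ in this result, and the ambiguity may vanish at any rate relative to the noise.

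Several ideas are borrowed. The time reversal in Lemma \ref{burke} is the argument of O'Connell and Yor \cite{OY} for Burke's theorem, and the forgetting argument is a zero-two law in the sense of Derriennic \cite{De}. Bang-bang laws for terminal costs go back to Bene\v{s} \cite{Be}, and the property of invariant convex functions that we use is found in Eaton and Perlman \cite{EP}. For the converse we test the filter along fast closed loops of the observation. This is related to the Lie brackets in Chaleyat-Maurel and Michel \cite{CM} and to the role of the L\'evy area in Crisan et al.\ \cite{CDFO}, but it has to work here for a discontinuous drift.

Section 2 formulates the problem and reduces it to a normal form. Section 3 gives the explicit solution, the converse and the nonlinear result, in this order.

\section{Problem formulation}

We write $z\cdot z'$ for the scalar product, $\tp$ for the transpose and $\|z\|_S^2=z\cdot Sz$. The letters $c,C$ denote positive constants which may change from line to line. We often use two standard facts: adding a drift $u$ to a standard Brownian motion costs the relative entropy $\frac12E\int\|u_t\|^2dt$, and small relative entropy implies small total variation distance.

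Until Section 3.4 we assume the following. The $n\times n$ matrices $F,G,Q,R,S$ are constant, $G$ is invertible and $Q,R,S$ are positive definite. The functions $f,g$ are bounded and continuous, and $x_0$ is a constant. The set $D\subset\R^n$ is a compact convex polytope with nonempty interior, and $D=-D$.

Let $\Theta$ be the set of progressively measurable $D$-valued processes. For $\theta\in\Theta$ define
\[
\frac{d\PP^\theta}{d\PP}\Big|_{\cF_T}=\exp\Big(\int_0^TR^{-1}\theta_t\cdot dv_t-\frac12\int_0^T\|\theta_t\|_{R^{-1}}^2dt\Big).
\]
Under $\PP^\theta$, the processes $w$ and $v^\theta=v-\int\theta\,dt$ are independent Brownian motions and \eqref{GO} holds. Put $\cZ_t=\sigma\{m_s;s\le t\}$, $\cE(\cdot)=\sup_{\theta\in\Theta}E^\theta[\cdot]$ and
\begin{equation}\label{OP}
\cV_T=\inf_\zeta\cE\|x_T-\zeta\|_S^2,
\end{equation}
where $\zeta$ ranges over all $\cZ_T$-measurable random vectors. Problem \eqref{RP} is the case $S=I$. We call the Kalman-Bucy filter $\bar x_T=E[x_T|\cZ_T]$ \emph{long-run minimax} if $\cE\|x_T-\bar x_T\|_S^2-\cV_T\to0$ as $T\to\infty$.

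A \emph{reflection} is a linear involution whose fixed set is a hyperplane.

\begin{definition}\label{refl}
The data are \emph{reflective} if $D$ is the convex hull of one orbit of a finite group $W$ generated by reflections, and $\rho X\rho\tp=X$ for all $\rho\in W$ and all $X\in\{R,\ GQG\tp,\ GS^{-1}G\tp\}$.
\end{definition}

The Kalman-Bucy gain $K_t$ converges to $K=PG\tp R^{-1}$, where $P$ is the positive definite solution of
\[
FP+PF\tp-PG\tp R^{-1}GP+Q=0,
\]
and $A=F-KG$ is stable \cite{KB}. The steady-state filter $y$ and its innovation $J$ are defined by
\[
dy_t=(Fy_t+f_t)dt+K\,dJ_t,\qquad dJ_t=dm_t-(Gy_t+g_t)dt,\qquad y_0=x_0,\quad J_0=0.
\]
The process $J$ generates $\{\cZ_t\}$.

Multiply the observation by $R^{-1/2}$ and the signal by $R^{-1/2}K^{-1}$, and transform all data accordingly. This changes neither the problem nor Definition \ref{refl}, and gives the \emph{normal form}
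\begin{equation}\label{NF}
R=K=I,\qquad G=P^{-1},\qquad A=F-G,\qquad FP+PF\tp+Q=I.
\end{equation}
All proofs in Sections 3.1--3.3 use this form. With $\beta=-\theta$, the error $e=x-y$ satisfies
\begin{equation}\label{ERR}
de_t=(Ae_t+\beta_t)dt+dw_t-dv^\theta_t,\qquad dJ_t=(Ge_t-\beta_t)dt+dv^\theta_t .
\end{equation}
Uniformly in $\theta$, in $t\ge1$ and in Borel sets $B$,
\begin{equation}\label{APR}
E^\theta\exp(c\|e_t\|^2)\le C,\qquad \PP^\theta(e_t\in B)\le C\,\mathrm{Leb}(B)^{1/2}.
\end{equation}
The first bound holds because $e_t$ is a centered Gaussian vector of covariance at most $P$ plus a uniformly bounded vector. For the second, remove the drift on $[t-1,t]$ by the Girsanov theorem and use the Cauchy-Schwarz inequality. Finally,
\[
d(\bar x_t-y_t)=(F-K_tG)(\bar x_t-y_t)dt+(K_t-K)dJ_t .
\]
Since $F-K_tG\to A$, it follows that $\cE\|\bar x_T-y_T\|^2\to0$. Hence $\bar x_T$ may be replaced by $y_T$ in the definition of long-run minimaxity.

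Let $\sigma(z)=\max_{a\in D}a\cdot z$. For a vertex $a$ let $C_a=\{z:\sigma(z)=a\cdot z\}$ be its normal cone. It is cut out by the inequalities $(a-a')\cdot z\ge0$, where $[a,a']$ runs over the edges at $a$. The \emph{wall} of an edge $[a,a']$ is the cone $C_a\cap C_{a'}$, which has nonempty interior in the hyperplane $(a-a')^\perp$. Let $\mathcal N$ be the union of the walls. We have $\nabla\sigma=a$ inside $C_a$, and we set $\nabla\sigma=0$ on $\mathcal N$.

\medskip
\noindent\textbf{Remark 2.1.} If $F=0$, then \eqref{NF} gives $Q=I$. The condition on the three matrices then says that every $\rho\in W$ is orthogonal and commutes with $G$ and $S$.

\section{Main results}

\subsection{The worst case for the Kalman-Bucy filter}

Let $V(t,z)$ be the supremum of $E\|e_t\|_S^2$ for the first equation in \eqref{ERR} with $e_0=z$. The supremum is over all filtered spaces carrying the two Brownian motions and all progressively measurable $D$-valued $\beta$. Put $M_t=\exp(tA\tp)S\exp(tA)$.

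\begin{lemma}\label{value}
We have $V(t,z)=z\cdot M_tz+u(t,z)$, where $u(t,\cdot)$ is even and convex and $\|\nabla u(t,\cdot)\|\le C(t\wedge1)\exp(-ct)$. For $t>0$ the function $V$ is $C^{1,2}$, the map $\nabla V(t,\cdot)$ is a $C^1$ diffeomorphism of $\R^n$ fixing $0$, and
\begin{equation}\label{HJB}
\partial_tV=\tfrac12\mathrm{tr}\big((Q+I)\nabla^2V\big)+Az\cdot\nabla V+\sigma(\nabla V).
\end{equation}
For every control,
\begin{equation}\label{VER}
V(T,z)-E\|e_T\|_S^2=E\int_0^T\big[\sigma(\nabla V)-\beta_t\cdot\nabla V\big](T-t,e_t)\,dt .
\end{equation}
In particular $\cE\|x_T-y_T\|_S^2=V(T,0)$.
\end{lemma}

\pf The control set is compact, the noise is constant and nondegenerate, the drift is affine and the terminal cost is a polynomial. In this situation the value function is the classical solution of polynomial growth of \eqref{HJB} (Fleming and Rishel \cite{FR}, Chapter VI, Theorems 4.1 and 6.2). For a fixed control, $E\|e_t\|_S^2-z\cdot M_tz$ is affine in $z$ with slope
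\[
2\exp(tA\tp)S\,E\int_0^t\exp((t-s)A)\beta_s\,ds .
\]
This gives the convexity of $u$ and the bound on $\nabla u$. Evenness follows from $D=-D$. Thus $\nabla^2V\ge2M_t>0$, which gives the diffeomorphism. It\^o's formula yields \eqref{VER}. Its right side vanishes for the feedback $\beta_t=\nabla\sigma(\nabla V(T-t,e_t))$, which defines an element of $\Theta$.
\epf

\subsection{The explicit solution}

Let $F=0$ and $U(z)=\frac12z\cdot Gz-\sigma(z)$. Under the feedback $\beta_t=\nabla\sigma(e_t)$, system \eqref{ERR} becomes
\begin{equation}\label{GRAD}
de_t=-\nabla U(e_t)dt+dw_t-dv^\theta_t,\qquad dJ_t=\nabla U(e_t)dt+dv^\theta_t .
\end{equation}
It is well posed in law by the Girsanov theorem. The gradient diffusion $e$ is reversible with respect to the even probability density $\pi\propto\exp(-U)$.

\begin{lemma}\label{burke}
Consider \eqref{GRAD}. If $e_0$ has density $\pi$ and is independent of the noises, then $(J_t)_{t\le T}$ is a standard Brownian motion independent of $e_T$. If $e_0=0$, then $E[e_T|J_t,t\le T]\to0$ in $L^2$ as $T\to\infty$.
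\end{lemma}

\pf Let $e_0\sim\pi$. The Brownian motion $\Xi=w+v^\theta$ is independent of $w-v^\theta$, and by uniqueness in law it is independent of $e$. From \eqref{GRAD},
\[
2w_t=\Xi_t+\int_0^t\nabla U(e_s)ds+(e_t-e_0),\qquad
2J_t=\Xi_t+\int_0^t\nabla U(e_s)ds-(e_t-e_0).
\]
The pair $(e_{T-t},\Xi_T-\Xi_{T-t})_{t\le T}$ has the law of $(e_t,\Xi_t)_{t\le T}$. Therefore
\begin{equation}\label{REV}
(e_{T-t},\,J_T-J_{T-t})_{t\le T}\ \text{ has the law of }\ (e_t,w_t)_{t\le T}.
\end{equation}
Since $w$ is independent of $e_0$, the first claim follows.

Now condition on the whole path of $w$, and let $\bar e_t=\int_0^t\exp(-(t-s)G)dw_s$. Then $X=e-\bar e$ is a time-inhomogeneous Markov process, bounded in $L^2$, with
\[
dX_t=\big(-GX_t+\nabla\sigma(X_t+\bar e_t)\big)dt-dv^\theta_t .
\]
We claim that its tail $\sigma$-field is trivial. Suppose that a tail event $B$ has probability in $(0,1)$, and let $q(t,z)$ be its probability for the process started from $z$ at time $t$. Then $q(t,X_t)\to1_B$. By the $L^2$ bound there are times $t_k$ and bounded sequences $z_k,z_k'$ with $q(t_k,z_k)\to1$ and $q(t_k,z_k')\to0$. Add $(1+t_k-t)^+(z_k'-z_k)$ to the process started from $(t_k,z_k)$. This does not affect $B$. The law of the new process has bounded relative entropy with respect to the law of the process started from $(t_k,z_k')$, because the drifts differ by a bounded amount during one unit of time. This contradicts the two limits, and the claim is proved.

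By reverse martingale convergence, $E[e_0|w,(e_t)_{t\ge T}]\to E[e_0]=0$ in $L^2$. Hence, by \eqref{REV}, $E[e_T|e_0,(J_t)_{t\le T}]\to0$ in $L^2$. In other words $\int\delta_T\,\pi\,dz\to0$, where $\delta_T(z)$ is the second moment of $E[e_T|J_t,t\le T]$ when $e_0=z$. Now start from $e_0=0$. The Markov property and Jensen's inequality give $\delta_{T+1}(0)\le E\delta_T(e_1)$. This tends to zero, since $e_1$ has a density and $\delta_T(z)\le C(1+\|z\|^2)$.
\epf

The next theorem is stated in the original coordinates. Let $\xi$ range over the vertices of $G^{-1}D$, and define a probability density and a number by
\begin{equation}\label{PI}
\pi(z)\propto\max_\xi\exp\Big(-\frac12\|z-\xi\|^2_{P^{-1}}\Big),\qquad \cM=\int\|z\|_S^2\,\pi(z)\,dz .
\end{equation}
Let $\xi(z)$ be the maximizing vertex, which is unique for almost every $z$, and put $\theta_t^*=-G\,\xi(x_t-y_t)$.

\begin{theorem}\label{solution}
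Suppose that $F=0$ and that the data are reflective.

(i) For every $T$, $\ \cE\|x_T-y_T\|_S^2=E^{\theta^*}\|x_T-y_T\|_S^2\le\cM$.

(ii) As $T\to\infty$, the quantities $\cV_T$, $\ \cE\|x_T-\bar x_T\|_S^2$ and $\inf_\zeta E^{\theta^*}\|x_T-\zeta\|_S^2$ all converge to $\cM$.

(iii) Suppose instead that $y_0$ is a constant and that $x_0-y_0$ is $\cF_0$-measurable with density $\pi$. Then $(y_T,\theta^*)$ is a saddle point of \eqref{OP} for every $T$, with value $\cM$. Under $\PP^{\theta^*}$ the conditional density of $x_T$ given $\cZ_T$ is $\pi(\cdot-y_T)$, and $J$ is a Brownian motion with covariance $R$.
\end{theorem}

\pf In normal form $\xi=Pa$ with $a$ a vertex of $D$, and $a\cdot Pa$ is constant on the orbit by Remark 2.1. Thus $\pi\propto\exp(-U)$ and $\theta_t^*=-\nabla\sigma(e_t)$.

The mirrors of $W$ divide $\R^n$ into open chambers. The closure of a chamber $\mathcal C$ contains exactly one point $a$ of the orbit, and $\sigma(z)=a\cdot z$ on that closure (Humphreys \cite{Hu}, Section 1.12). The function $V(t,\cdot)$ is convex and $W$-invariant. So for a reflection $\rho\in W$ with unit normal $\nu$,
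\[
0=V(t,\rho z)-V(t,z)\ge-2(\nu\cdot z)(\nu\cdot\nabla V(t,z)).
\]
Hence $z\in\mathcal C$ implies $\nabla V(t,z)\in\overline{\mathcal C}$, and then $\sigma(\nabla V(t,z))=\nabla\sigma(z)\cdot\nabla V(t,z)$. By \eqref{VER}, the feedback $\nabla\sigma(e_t)$ attains $V(T,z)$ for all $T$ and $z$. By stationarity,
\[
\int V(T,z)\pi(z)dz=\cM .
\]
Lemma \ref{value} gives $0\le V(T,z)-V(T,0)\le C\exp(-cT)(1+\|z\|^2)$. Thus $V(T,0)\le\cM$ and $V(T,0)\to\cM$. This proves (i). Moreover,
\[
V(T,0)\ge\cV_T\ge\inf_\zeta E^{\theta^*}\|x_T-\zeta\|_S^2=V(T,0)-E^{\theta^*}\big\|E^{\theta^*}[e_T|\cZ_T]\big\|_S^2,
\]
so (ii) follows from Lemma \ref{burke}. In (iii), $\theta^*$ is a best reply to $y_T$ by the above. By Lemma \ref{burke}, $e_T$ has density $\pi$ and is independent of $\cZ_T$, so $y_T$ is the best reply to $\theta^*$.
\epf

\noindent\textbf{Remark 3.1.} A constant nonzero drift shows that $\cM>\mathrm{tr}(SP)$. A $\{\cZ_t\}$-adapted drift can be subtracted from the data, so its Bayes risk is at most $\mathrm{tr}(SP)$. Hence, in the setting of (ii), no least favourable drift is $\{\cZ_t\}$-adapted when $T$ is large. The special case treated in Corollaries 3.4 and 3.5 of \cite{JKS} therefore does not occur there.

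\subsection{The converse}

We return to arbitrary $F$ and $D$. In the next three lemmas we suppose that
\begin{equation}\label{HYP}
\liminf_{T\to\infty}\big(V(T,0)-\cV_T\big)=0 .
\end{equation}
For a given $L>0$ we write $b_t(z)=\nabla\sigma(\nabla V(L-t,z))$, $0\le t<L$. By Lemma \ref{value}, for each $t$ and almost every $z$, the function $b$ is constant near $(t,z)$.

\begin{lemma}\label{limit}
For each $L>0$ there is a probability density $p_L$ such that system \eqref{ERR} on $[0,L]$, with $e_0\sim p_L$ and $\beta_t=b_t(e_t)$, satisfies $E[e_L|J_t,t\le L]=0$. Moreover $\int\exp(c\|z\|^2)p_L(z)dz\le C$, with constants independent of $L$.
\end{lemma}

\pf The densities of the priors on $\cF_T$ form a convex weakly compact subset of $L^1$ (\cite{CE}, Theorem 2.1). This set is bounded in $L^2$, hence weakly compact in $L^2$. As in \cite{JKS}, the minimax theorem \cite{Si}, applied with bounded estimators, gives $\cV_T=\sup_\theta\inf_\zeta E^\theta\|x_T-\zeta\|_S^2$. So by \eqref{HYP} there are $T_k\to\infty$ and drifts $\theta^k=-\beta^k$, with expectations $E^k$, such that
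\[
E^k\|e_{T_k}\|_S^2-E^k\big\|E^k[e_{T_k}|\cZ_{T_k}]\big\|_S^2\ge V(T_k,0)-o(1).
\]
Consequently the second term on the left tends to zero, and so does the right side of \eqref{VER}.

If the ball of radius $\delta$ about $q$ lies in $C_a$, then $\sigma(q)-\beta\cdot q\ge\delta\|a-\beta\|$ for all $\beta\in D$. For fixed $\tau\in(0,L]$, the preimage of $\mathcal N$ under $\nabla V(\tau,\cdot)$ is a closed null set. By \eqref{APR}, the probability that $\nabla V(\tau,e_{T_k-\tau})$ is within $\delta$ of $\mathcal N$ therefore tends to zero with $\delta$, uniformly in large $k$. It follows that
\[
E^k\int_0^L\big\|\beta^k_{T_k-L+t}-b_t(e_{T_k-L+t})\big\|^2dt\to0 .
\]
Thus replacing $\beta^k$ by the feedback $b$ on $[T_k-L,T_k]$ changes the prior by $o(1)$ in total variation.

Let $\eta$ be a bounded functional of the increments of $J$ on an interval of length $L$. Let $\Psi(z)$ be the value of $E[e_L\eta]$ under the feedback $b$ when $e_0=z$, and let $p^k$ be the density of $e_{T_k-L}$ under $\theta^k$. We have shown that $\int\Psi p^kdz\to0$. By \eqref{APR} and the Dunford-Pettis theorem, a subsequence of $(p^k)$ converges weakly in $L^1$ to a density $p_L$ with the stated tail bound. Since $\Psi$ has linear growth, $\int\Psi p_Ldz=0$ for every $\eta$.
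\epf

For a deterministic path $\phi$, let $E_\phi$ refer to \eqref{ERR} with $e_0\sim p_L$ and the shifted feedback $\beta_t=b_t(e_t+\phi_t)$. Put $F^\dagger=PF\tp G$.

\begin{lemma}\label{shift}
If $\phi:[0,L]\to\R^n$ is Lipschitz and $\phi_0=\phi_L=0$, then
\begin{equation}\label{ID}
E_\phi\Big[e_L\exp\Big(\int_0^Lb_t(e_t+\phi_t)\cdot(\dot\phi_t+F^\dagger\phi_t)\,dt\Big)\Big]=0 .
\end{equation}
\end{lemma}

\pf Work under the measure with $e_0\sim p_L$ and $\beta=0$. The feedback $b$ has the density
\[
\Lambda=\exp\Big(-\int_0^Lb_t(e_t)\cdot dv_t-\frac12\int_0^L\|b_t(e_t)\|^2dt\Big).
\]
Let $\alpha=-\dot\phi-F^\dagger\phi$. The integral of $d(G\phi_t\cdot e_t)$ over $[0,L]$ vanishes, and $G\dot\phi+A\tp G\phi=-G(G\phi+\alpha)$. Hence
\[
\int_0^LG\phi_t\cdot dw_t+\int_0^L\alpha_t\cdot dv_t=\int_0^L(G\phi_t+\alpha_t)\cdot dJ_t .
\]
Let $\eta$ be the exponential of this Gaussian variable. It is a functional of $J$, so $E[e_L\Lambda\eta]=0$ by Lemma \ref{limit}. On the other hand, $\eta$ is a constant multiple of the Cameron-Martin density of the shift
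\[
w\mapsto w+\int QG\phi\,dt,\qquad v\mapsto v+\int\alpha\,dt .
\]
By \eqref{NF} we have $A+QG+F^\dagger=0$, that is, $\dot\phi=A\phi+QG\phi-\alpha$. So the shift sends $e$ to $e+\phi$ and leaves $e_L$ unchanged. It sends $\Lambda$ to the density of the shifted feedback multiplied by $\exp(-\int b_t(e_t+\phi_t)\cdot\alpha_tdt)$. This is \eqref{ID}.
\epf

We first apply \eqref{ID} to fast loops. They force the worst-case feedback to be a gradient, and this determines it completely.

\begin{lemma}\label{cones}
Let $\tau>0$. Every edge direction of $D$ is an eigenvector of $M_\tau$. Both $M_\tau$ and $\nabla V(\tau,\cdot)$ map each cone $C_a$ onto itself.
\end{lemma}

\pf Take $L=\tau+1$ and write $\Phi=\nabla V(\tau,\cdot)$, so that $b_1=\nabla\sigma\circ\Phi$.

\emph{Step 1: $b_1$ is a gradient.} For a closed polygonal path $\gamma:[0,1]\to\R^n$ based at $0$, let
\[
H_\gamma(z)=\int_0^1b_1(z+\gamma_r)\cdot\dot\gamma_r\,dr .
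\]
In \eqref{ID} let $\phi$ run through $\gamma$ during $[1,1+\delta]$ and vanish elsewhere, and let $\delta\to0$. The Girsanov density converges to $\Lambda$ in $L^2$. The exponent stays bounded. It converges almost surely to $H_\gamma(e_1)$, because $e_1$ has a density and so $b$ is continuous at $(1,e_1+\gamma_r)$ for almost every $r$. Hence, under the unshifted feedback,
\[
E\big[e_L\exp H_\gamma(e_1)\big]=0 .
\]
Concatenating loops multiplies these exponentials. By the monotone class theorem $E[e_L|\mathcal H]=0$, where $\mathcal H$ is the completed $\sigma$-field generated by all $H_\gamma(e_1)$. Now $e_L$ is the sum of $\exp(\tau A)e_1$, a bounded vector, and a centered vector independent of $e_1$. Therefore
\begin{equation}\label{BDD}
E[e_1|\mathcal H]\ \text{ is bounded.}
\end{equation}

Every translate of $H_\gamma$ is again of this form: go along a segment, follow the loop, and return along the segment. So $(H_\gamma*\chi)(e_1)$ is $\mathcal H$-measurable for all $\chi\in C_c^\infty(\R^n)$. The functions $H_\gamma*\chi$ form a translation invariant family of continuous functions. Let $\Pi$ be the group of their common periods. The family fails to separate two points exactly when their difference belongs to $\Pi$.

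Suppose that some $q\ne0$ is orthogonal to $\Pi$. By the Stone-Weierstrass theorem, $z\mapsto q\cdot z$ is a locally uniform limit of polynomials in the functions of the family. Then $q\cdot e_1$ is $\mathcal H$-measurable, hence bounded by \eqref{BDD}. This is impossible, since the law of $e_1$ is equivalent to Lebesgue measure. So $\Pi$ spans $\R^n$ and contains a lattice of full rank.

Since $\Phi(z)=2M_\tau z+O(1)$, the field $b_1$ is constant on arbitrarily large balls. Thus each $H_\gamma*\chi$ vanishes on arbitrarily large balls, and by periodicity it vanishes everywhere. All mollifications of $b_1$ are therefore gradients. Hence $b_1=\nabla\psi$ almost everywhere, for a Lipschitz function $\psi$ with $\psi(0)=0$.

\emph{Step 2: $\psi=\sigma$.} The set $\Omega_a=\Phi^{-1}(C_a)$ contains $0$ and is the closure of its connected interior, on which $\nabla\psi=a$. Hence $\psi(z)=a\cdot z$ on $\Omega_a$. For an edge $[a,a']$ it follows that $\Phi^{-1}$ maps the wall $C_a\cap C_{a'}$ into $(a-a')^\perp$. As $r\to\infty$ we have $\Phi^{-1}(rq)/r\to(2M_\tau)^{-1}q$, and the wall spans $(a-a')^\perp$. So $M_\tau^{-1}$ preserves this hyperplane, and $a-a'$ is an eigenvector of $M_\tau$. Its eigenvalue is positive, so $M_\tau$ preserves the inequalities which define $C_a$.

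For fixed $z$, the function $r\mapsto\psi(rz)/r$ is continuous on $(0,\infty)$ and takes finitely many values, so it is constant. If $z$ is interior to $C_a$, then $rz\in\Omega_a$ for large $r$, and hence $\psi(z)=a\cdot z$. Thus $\psi=\sigma$, which gives $\Omega_a\subset C_a$. The closed sets $\Omega_a$ cover $\R^n$, so $\Omega_a=C_a$.
\epf

\begin{theorem}\label{main}
Under the assumptions of Section 2, the Kalman-Bucy filter is long-run minimax if and only if $F=0$ and the data are reflective. In that case $W$ can be chosen so that it contains, for every edge of $D$, a reflection exchanging its endpoints. In every other case,
\[
\liminf_{T\to\infty}\big(\cE\|x_T-\bar x_T\|_S^2-\cV_T\big)>0 .
\]
\end{theorem}

\pf Sufficiency is Theorem \ref{solution}. Assume \eqref{HYP}. By Lemma \ref{cones}, $b_t=\nabla\sigma$ for all $L$ and $t$.

\emph{Step 1: $F=0$.} Fix a vertex $a$ and a vector $q$ interior to $C_a$. In \eqref{ID} let $\phi$ move linearly from $0$ to $rq$ during $[0,\delta]$, stay there, and return linearly during $[L-\delta,L]$. Let $\delta\to0$ as in Lemma \ref{cones}, and divide by $\exp(rL\,a\cdot F^\dagger q)$. Under the feedback $\nabla\sigma(e_t+rq)$ we obtain $E[e_L\exp Y_r]=0$, where
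\begin{align*}
Y_r={}&\sigma(e_0+rq)-\sigma(e_0)+\sigma(e_L)-\sigma(e_L+rq)\\
&+r\int_0^L\big(\nabla\sigma(e_t+rq)-a\big)\cdot F^\dagger q\,dt .
\end{align*}
For fixed $L$ we have $|Y_r|\le Cr$. The variable $\sup_{t\le L}\|e_t\|$ has Gaussian tails, uniformly over controls. So $e+rq$ stays in the interior of $C_a$ except on an event of probability at most $C\exp(-cr^2)$. When it stays there, the feedback is the constant $a$ and $Y_r$ does not depend on $r$. Letting $r\to\infty$, we find that under the constant control $\beta=a$,
\[
E\Big[\exp\big(a\cdot e_0-\sigma(e_0)\big)\ e_L\exp\big(\sigma(e_L)-a\cdot e_L\big)\Big]=0 .
\]
Here $e_L$ is $\exp(LA)e_0$ plus an independent Gaussian vector, whose law tends to $N(-A^{-1}a,P)$ as $L\to\infty$. The first factor lies in $(0,1]$, and its mean is bounded below by the uniform tail bound on $p_L$. The same tail bound lets us pass to the limit, and we get
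\[
\int z\,\exp\big(-U(z)+l\cdot z\big)dz=0,\qquad l=-GA^{-1}a-a=-FA^{-1}a,
\]
where again $U(z)=\frac12z\cdot Gz-\sigma(z)$. Since $U$ is even, $\int(l\cdot z)\sinh(l\cdot z)\exp(-U(z))dz=0$, so $l=0$. The vertices span $\R^n$, hence $F=0$. Consequently $Q=I$ and $A=-G$.

\emph{Step 2: edge reflections preserve the model.} Fix an edge $[a,a']$, put $\nu=a-a'$, and let $\rho$ be the orthogonal reflection in $\nu^\perp$. By Lemma \ref{cones}, $\rho$ commutes with $M_\tau=\exp(-\tau G)S\exp(-\tau G)$ for all $\tau>0$. So it commutes with $S$ and with $GS+SG$. Then $X=\rho G\rho$ solves $XS+SX=GS+SG$. This equation has a unique solution because $S>0$. Thus $\rho$ commutes with $G$.

\emph{Step 3: edge reflections preserve $D$.} Let $z$ belong to the wall of the edge. By Lemma \ref{cones}, both $\nabla V(t,z)$ and $M_tz$ belong to the wall, so
\begin{equation}\label{NEU}
\nu\cdot\nabla u(t,z)=0,\qquad t>0 .
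\end{equation}
Let $\mathcal O_s$ be the Ornstein-Uhlenbeck semigroup generated by $\Delta-Gz\cdot\nabla$. By \eqref{HJB} and Duhamel's formula,
\[
\nabla u(t,\cdot)=\int_0^t\nabla\mathcal O_s\big[\sigma\big(2M_{t-s}\,\cdot\,+\nabla u(t-s,\cdot)\big)\big]ds .
\]
For $s\le1$ we have $\|\nabla\mathcal O_s\chi\|_\infty\le Cs^{-1/2}\|\chi\|_\infty$. Since $\|\nabla u(t-s,\cdot)\|\le Ct$, deleting $\nabla u$ on the right causes an error $O(t^{3/2})$. The gradient of $\sigma(2M_{t-s}\,\cdot)$ is $2M_{t-s}\nabla\sigma$, because $M_{t-s}$ preserves the cones. Write $S\nu=\lambda\nu$. Since $\nabla\sigma$ is homogeneous of degree zero, Brownian scaling gives
\[
\lim_{t\to0}t^{-1}\,\nu\cdot\nabla u(t,\sqrt t\,z)=2\lambda\int_0^1k(s,z)ds,\qquad
k(s,z)=E\big[\partial_\nu\sigma(z+\sqrt{2s}\,Z)\big],
\]
where $Z$ is a standard Gaussian vector. By \eqref{NEU} the integral vanishes on the wall. The wall is a cone and $k(rs,\sqrt r z)=k(s,z)$. Hence $\int_0^rk(s,z)ds=0$ for all $r>0$, and $k(s,\cdot)$ vanishes on the wall. Being real analytic, it vanishes on all of $\nu^\perp$.

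The function $\tilde k(s,z)=k(s,z)+k(s,\rho z)$ solves the heat equation. It vanishes on $\nu^\perp$ for all $s>0$, together with its normal derivative. By the equation, all its normal derivatives vanish there, and analyticity gives $\tilde k=0$. Letting $s\to0$, we get $\partial_\nu(\sigma-\sigma\circ\rho)=0$ almost everywhere. As $\sigma=\sigma\circ\rho$ on $\nu^\perp$, we conclude that $\sigma=\sigma\circ\rho$, that is, $\rho D=D$.

Finally, $\rho$ fixes the wall pointwise, so it preserves the edge exposed by the relative interior of the wall. It reverses the direction of this edge, so it exchanges $a$ and $a'$. Let $W$ be generated by all the edge reflections. It permutes the vertices, which span $\R^n$, so it is finite. It is transitive on them because the edge graph of a polytope is connected. By Remark 2.1 the data are reflective.
\epf

The first part of the following corollary settles the case of the ambiguity set used in \cite{JKS}.

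\begin{corollary}
Let the assumptions of Section 2 hold.

(i) If $D=\{|\theta_i|\le\mu_i,\ i=1,\dots,n\}$ with all $\mu_i>0$, the Kalman-Bucy filter is long-run minimax if and only if $F=0$ and $R$, $GQG\tp$, $GS^{-1}G\tp$ are diagonal.

(ii) Let $F=0$ and let these three matrices be multiples of $I$. The filter is long-run minimax for $D=\{\max_i|\theta_i|\le\mu,\ \sum_i|\theta_i|\le j\mu\}$, for all $\mu>0$ and $j=1,\dots,n$. It is not long-run minimax if $n=2$ and $D$ is a rhombus other than a square.
\end{corollary}

\pf (i) A reflection which preserves the box and reverses the $i$-th edge direction exchanges the endpoints of every edge in that direction. So it is the change of sign of the $i$-th coordinate. A matrix is preserved by all these sign changes exactly when it is diagonal.

(ii) The first set is the convex hull of the orbit of $\mu(1,\dots,1,0,\dots,0)$, with $j$ ones, under the signed permutations. The vertices of the rhombus have two different lengths, so they do not form an orbit of an orthogonal group.
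\epf

\subsection{Nonlinear models with small observation noise}

Fix $T>0$, let $w,v$ be standard Brownian motions, and consider
\begin{equation}\label{NL}
\left\{\begin{array}{rll}
dx_t&=f(t,x_t)dt+B(t,x_t)dw_t,& x(0)=x_0,\\
dm_t&=(h(t,x_t)+\theta_t)dt+\eps\,dv^\theta_t,& \theta_t\in\mu D,
\end{array}\right.
\end{equation}
with $\eps>0$, $\mu\ge0$ and $D$ as before. Let $H$ be the Jacobian matrix of $h$ in $x$. We assume:

\begin{itemize}
\item[(H1)] The functions $f,B$ are continuous, and Lipschitz in $x$ uniformly in $t$. The map $h:[0,T]\times\R^n\to\R^n$ is $C^{1,2}$ and $\partial_th$ has linear growth. The functions $B$, $B^{-1}$, $H$, $H^{-1}$, $\nabla_x^2h$ are bounded.
\item[(H2)] $D$ is the convex hull of one orbit of a finite group generated by orthogonal reflections. For every $x$, this group commutes with $HH\tp$ and $HBB\tp H\tp$ evaluated at $(T,x)$.
\end{itemize}

By (H1) and Hadamard's theorem, $h(t,\cdot)$ is a bi-Lipschitz diffeomorphism. Let $\Gamma=(HBB\tp H\tp)^{1/2}$. The high-gain filter $\hat x$, which does not involve $\mu$, is
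\begin{equation}\label{HG}
dy_t=\eps^{-1}\Gamma(t,\hat x_t)(dm_t-y_tdt),\qquad y_t=h(t,\hat x_t),\qquad\hat x_0=x_0 .
\end{equation}
The \emph{frozen model at $x$} is the linear model with ambiguity set $\mu D$ and
\[
F=0,\quad G=I,\quad Q=\Gamma(T,x)^2,\quad R=\eps^2I,\quad S=(HH\tp)^{-1}(T,x).
\]
It is reflective by (H2), with $P=\eps\Gamma(T,x)$ and $K=\Gamma(T,x)/\eps$. Let $\cM_{\eps,\mu}(x)$ be its constant \eqref{PI}. For $\mu=0$, Theorem \ref{solution} is understood as the classical Kalman-Bucy result.

\begin{theorem}\label{small}
Assume (H1) and (H2). As $(\eps,\mu)\to(0,0)$ in any manner, both $\inf_\zeta\cE\|x_T-\zeta\|^2$ and $\cE\|x_T-\hat x_T\|^2$ are equal to $(1+o(1))\,E\cM_{\eps,\mu}(x_T)$.
\end{theorem}

\pf Passing to subsequences, we may suppose that $\mu/\sqrt\eps\to\kappa\in[0,\infty]$. Put $\ell=\sqrt\eps+\mu$ and fix a vertex $a$ of $D$. By \eqref{PI}, uniformly in $x$,
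\[
\eps^{-1}\cM_{\eps,\mu}(x)\to\cM_{1,\kappa}(x)\quad(\kappa<\infty),\qquad
\mu^{-2}\cM_{\eps,\mu}(x)\to\|H^{-1}(T,x)a\|^2\quad(\kappa=\infty).
\]
These limits are continuous in $x$, bounded, and bounded away from zero. It is therefore enough to prove the claim up to $o(\ell^2)$.

The law of $(x,w)$ does not depend on $\theta$. The process $z_t=h(t,x_t)$ satisfies $dz_t=\alpha_tdt+(HB)(t,x_t)dw_t$, where $\sup_t\|\alpha_t\|$ has all moments. Below, $t_0\to T$ with $T-t_0=O(\ell^2)$, and the subscript $0$ on $H,B,\Gamma$ means evaluation at $(T,x_{t_0})$. Put $\bar z_t=z_{t_0}+H_0B_0(w_t-w_{t_0})$. By continuity and Doob's inequality, in $L^2$,
\begin{equation}\label{FRZ}
\sup_{t_0\le t\le T}\|z_t-\bar z_t\|=o(\ell),\qquad x_T=x_{t_0}+H_0^{-1}(\bar z_T-z_{t_0})+o(\ell).
\end{equation}

\emph{Upper bound.} The error $e=z-y$ satisfies
\[
de_t=\alpha_tdt+(HB)(t,x_t)dw_t-\Gamma(t,\hat x_t)\big(dv_t^\theta+\eps^{-1}(e_t+\theta_t)dt\big).
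\]
Since $\Gamma\ge cI$, It\^o's formula and Young's inequality give
\[
\frac{d}{dt}E^\theta\|e_t\|^4\le\eps^{-1}\big(-cE^\theta\|e_t\|^4+C\ell^4\big).
\]
So $\cE\|e_t\|^4\le C\ell^4$. Take $t_0=T-L\eps$ with $L$ fixed, and define
\[
d\bar e_t=H_0B_0dw_t-\Gamma_0\big(dv^\theta_t+\eps^{-1}(\bar e_t+\theta_t)dt\big),\qquad\bar e_{t_0}=0 .
\]
The differences $(HB)(t,x_t)-H_0B_0$ and $\Gamma(t,\hat x_t)-\Gamma_0$ tend to zero in $L^4$, uniformly in $\theta$ and $t\in[t_0,T]$. By variation of constants, the $L^2$ norm of $e_T-\bar e_T$ is at most $(C\exp(-cL)+o(1))\ell$. The mean value formula for the inverse of $h(T,\cdot)$ gives $x_T-\hat x_T=H_0^{-1}e_T+o(\ell)$ in $L^2$, uniformly in $\theta$. Given $\cF_{t_0}$, the process $\bar e$ is the error of the steady-state filter in the frozen model at $x_{t_0}$. By Lemma \ref{value} and Theorem \ref{solution}(i),
\[
E^\theta\|H_0^{-1}\bar e_T\|^2\le E\cM_{\eps,\mu}(x_{t_0}).
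\]
Letting $L\to\infty$ after $(\eps,\mu)\to(0,0)$ proves the upper bound.

For the lower bounds we reveal $\cF_{t_0}$ to the observer and take $\theta=0$ before $t_0$. By \eqref{FRZ}, it suffices to bound $\cE\|H_0^{-1}(\bar z_T-\zeta)\|^2$ from below for all $\cF_{t_0}\vee\cZ_T$-measurable $\zeta$.

\emph{Lower bound when $\kappa<\infty$.} Take $t_0=T-L\eps$. Choose $0<\kappa'<\kappa$, or $\kappa'=0$ if $\kappa=0$. On $[t_0,T]$ let $\theta$ be the drift $\theta^*$ of the frozen model at $x_{t_0}$ with radius $\kappa'\sqrt\eps$, computed from the paths of $(\bar z,m)$. It is eventually admissible. Replacing $z$ by $\bar z$ in the observation equation costs the relative entropy
\[
\frac1{2\eps^2}\int_{t_0}^TE\|z_t-\bar z_t\|^2dt=o(1).
\]
After this replacement, condition on $\cF_{t_0}$ and rescale time by $\eps$ and the signal by $\sqrt\eps$. We obtain the frozen model with noise level $1$, radius $\kappa'$ and horizon $L$, under its drift $\theta^*$. Let $r_{L,N}(x)$ be the Bayes risk of this model at $x$ when the loss is truncated at $N$. Then, uniformly in $\zeta$,
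\[
\eps^{-1}\cE\|H_0^{-1}(\bar z_T-\zeta)\|^2\ge Er_{L,N}(x_{t_0})-o(1).
\]
The function $r_{L,N}$ is continuous. Indeed, the task is to estimate $w_L$ with the loss $\|B(T,x)\,\cdot\,\|^2\wedge N$, which is continuous in $x$ in the supremum norm. The law of $(w,m)$ is continuous in $x$ in total variation by the entropy formula, since the error spends no time on the discontinuity set of the feedback. So $Er_{L,N}(x_{t_0})\to Er_{L,N}(x_T)$.

As $N\to\infty$, $r_{L,N}$ increases to the untruncated Bayes risk, because for each posterior law the minimizers of the truncated loss stay bounded. As $L\to\infty$, that risk tends to $\cM_{1,\kappa'}$ by Theorem \ref{solution}(ii). Fatou's lemma and $\kappa'\to\kappa$ finish this case.

\emph{Lower bound when $\kappa=\infty$.} We use Le Cam's two-point method. Take $t_0=T-L\mu^2$ and $0<\lambda<1$, and put
\[
\vartheta_t^\pm=\pm\lambda\mu a\,\frac{t-t_0}{T-t_0}.
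\]
Let $\theta^\pm=\vartheta^\pm+\bar z-z$ when $\bar z-z\in(1-\lambda)\mu D$, and $\theta^\pm=0$ otherwise. These drifts are admissible. By \eqref{FRZ}, up to $o(1)$ in total variation, the observation is $dm_t=X_tdt+\eps\,dv^\theta_t$ with $X=\bar z+\vartheta^\pm$. Given $\cF_{t_0}$, the two laws of $(X,m)$ have relative entropy at most $C/L$.

Put $q=H_0^{-1}(X_T-\zeta)/\mu$ and $q_0=\lambda H_0^{-1}a$. The two losses, divided by $\mu^2$, are $\|q\mp q_0\|^2$. Their sum is at least $2\|q_0\|^2$, and this remains true after each is truncated at a fixed upper bound of $2\|q_0\|^2$. By Pinsker's inequality,
\[
\mu^{-2}\cE\|H_0^{-1}(\bar z_T-\zeta)\|^2\ge\lambda^2E\|H_0^{-1}a\|^2-CL^{-1/2}-o(1).
\]
Let $L\to\infty$ and $\lambda\to1$.
\epf

In dimension one (H2) always holds, and \eqref{PI} is the second moment of a truncated normal law. This gives the following formula.

\begin{corollary}
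Let $n=1$ and $D=[-1,1]$, and assume (H1). Put $s^2=\eps|B/H|(T,x_T)$ and $r=\mu/|H(T,x_T)|$, and let $\varphi$ and $\mathsf\Phi$ be the standard normal density and distribution function. As $(\eps,\mu)\to(0,0)$, the filter \eqref{HG} is asymptotically minimax and
\[
\inf_\zeta\cE(x_T-\zeta)^2=(1+o(1))\,E\Big[s^2+r^2+rs\,\frac{\varphi(r/s)}{\mathsf\Phi(r/s)}\Big].
\]
\end{corollary}

\noindent\textbf{Remark 3.2.} Theorem \ref{main} does not identify the minimax filter when its condition fails. Non-invertible observation matrices and ambiguity sets other than symmetric polytopes are not treated here.

\end{document}
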